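# PARSING FROM BLANK PADDING: REGISTERS, POINTERS, AND MATRIX PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped transformer that parses from blank padding must run a parallel algorithm and also compute the addresses that the algorithm uses. Recent storage and loop bounds for strictly causal averaging-hard-attention transformers meet these needs through separate, lengthy constructions. We give a short, self-contained proof in which one simulation meets both. Each blank token acts as a processor with integer registers, and each instruction costs constantly many layers. For input length $n$, deterministic and unambiguous context-free languages are then parsed in $O(\log^2 n)$ loops with $O(n^2)$ and $O(n^{\omega+\varepsilon})$ blanks, respectively. General context-free languages take $O(\log n)$ loops and $O(n^{2\omega+\varepsilon})$ blanks. The models keep fixed parameters, constant width, logarithmic precision, and replayable certificates. The last two bounds previously required externally supplied tables.

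## 1 INTRODUCTION

Looping gives a transformer more depth without new parameters, and padding gives it more memory (Dehghani et al., 2018; Merrill & Sabharwal, 2025a). Together they suffice for context-free recognition (Jerad et al., 2026). The paper *Exact Parsing with Looped Transformers: Storage, Depth, and Scheduling*, cited here as [EP], reduces the padding needed under strictly causal attention. Its main theoretical results, Theorems 3.1–3.3, treat deterministic, unambiguous, and general context-free languages.

Most of the difficulty in those proofs is implementation. Positions are decoded by bit-serial arithmetic. A clock synchronizes the decoders, and a further phase builds bit-identical keys so that attention ties survive rounding. Matrix products then pass through uniform threshold circuits (Hesse et al., 2002), with ready flags and conversions from bits back to addresses. Each language class also needs its own layout decoder. We ask how much of this is necessary.

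> **RQ1** *Can one mechanism handle both initialization and execution?*

It can. On very small activations, normalization approximately copies, multiplies, and divides. Attention to the input positions rounds each result back to an integer and discards its accumulated error. Integer arithmetic therefore has constant depth, and decoding a position becomes an ordinary instruction. None of the devices listed above is needed.

> **RQ2** *How much can the three parsers share?*

All three use one dependency graph and one tree-contraction lemma. The deterministic and unambiguous parsers are the same algorithm, with different implementations of one query. The general parser repeatedly squares a single Boolean matrix.

**Implications.** We obtain Theorems 3.1–3.3 of [EP] in full, without using its lemmas. The proof also settles two questions from its Section E.2. Blank padding attains the matrix-multiplication exponent for unambiguous grammars, and general parsing takes only logarithmically many loops, including initialization. The scheduling study in [EP] is independent of these theorems and is not treated here.

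## 2 BACKGROUND AND COMPUTATIONAL MODEL

### 2.1 Languages and grammars

A context-free grammar (CFG) is in *strict Chomsky normal form* (CNF) if its rules have the forms $A\to BC$ and $A\to a$. It is *reduced* if each nonterminal appears in a parse tree of some word, and *unambiguous* if no word has two parse trees. In a reduced unambiguous grammar, no nonterminal has two trees with the same yield, since both could be inserted into one tree rooted at the start symbol $S$.

A deterministic context-free language (DCFL) is one accepted by a deterministic pushdown automaton (DPDA). As in [EP], the automaton may use a fixed endmarker. Grammars and automata are fixed, and the input is $w=w_0\cdots w_{n-1}$.

### 2.2 Parsing semantics and certificates

An *item* $A[i,j)$, where $0\le i<j\le n$, is *realizable* if $A$ derives $w_i\cdots w_{j-1}$. It is *lexical* if $j=i+1$ and $A\to w_i$ is a rule. A *chart* is a set of items. It is *sound* if its members are realizable, and *exact* if it consists of all realizable items.

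**Joins and dependencies.** A *join* of $A[i,j)$ is a rule $A\to BC$ together with a split $i<k<j$. Its children are $B[i,k)$ and $C[k,j)$. It is a *$(Y,Z)$-join* if the left child lies in chart $Y$ and the right child lies in chart $Z$.

For a chart $X$, the *dependency graph* $E_X$ is the following multigraph on all items. Each join of $u$ contributes an edge from $u$ to each child whose sibling lies in $X$. Edges strictly shrink spans, so $E_X$ is acyclic.

**Certificates.** A certificate stores a terminal rule at each lexical item. At every other realizable item it stores a join with realizable children, including references to them. Following these references replays a parse tree.

### 2.3 Attention model

We use the averaging-hard-attention transformer (AHAT) of [EP, Sections 2.3 and B.8.1]. One block of constant depth and width, with fixed rational parameters, is applied repeatedly.

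Each sublayer takes constantly many mean-zero linear projections of the residual vector and divides each by its Euclidean norm. It feeds the results to a ReLU network, or to an attention head with linear query, key, and value maps. Its output is added to the residual vector. A head averages the values at those strictly earlier positions that maximize the query–key inner product. It returns zero if there is no earlier position.

The results of linear maps, normalizations, inner products, and averages are rounded to the nearest multiple of $\tau=2^{-p}$, with ties rounded upward. Throughout, "AHAT" means this model with $p=O(\log n)$. Our constructions keep activations bounded by a constant and never normalize the zero vector.

### 2.4 Storage and loop budgets

The sequence consists of a beginning marker (BoS) at position $0$, the input at positions $1,\dots,n$, and then identical blanks. There are no positional encodings, and every application of the block counts as a loop. We assume $n\ge1$. For the empty word, no padding is used and the answer is read from the BoS embedding.

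[EP] also considers *public initialization*, in which padding tokens may carry precomputed tables. A construction from blanks is a special case.

Let $\omega=\inf_{m\ge2}\log_m r_m$, where $r_m$ is the rank over $\mathbb Q$ of $m\times m$ matrix multiplication. This is the exponent $\omega_{\mathbb Q}$ of [EP]. The $m^2$ entries of a product are linearly independent forms, so $r_m\ge m^2$. Together with Strassen (1969), this gives $2\le\omega\le\log_2 7$.

## 3 CAUSAL CONSTRUCTIONS FOR EXACT PARSING

We write each parser as a program for processors with integer registers and compile it into an AHAT. Table 1 compares the results. Since $\omega\le\log_2 7$, each of our theorems implies every part of the theorem with the same number in [EP]. The appendices contain the complete proofs.

Table 1: **Strictly causal parsers that retain certificates.** Loop counts include initialization in the blank rows and exclude table generation in the public rows.

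| Class | Construction | Padding | Loops | Initialization |
|---|---|---|---|---|
| Deterministic | [EP] | $O(n^2)$ | $O(\log^2 n)$ | Blank |
| | **Theorem 3.1** | $O(n^2)$ | $O(\log^2 n)$ | Blank |
| Unambiguous | [EP] | $O(n^{\omega+\varepsilon})$ | $O(\log^2 n)$ | Public |
| | [EP] | $O(n^{\log_2 7+\varepsilon})$ | $O(\log^2 n)$ | Blank |
| | **Theorem 3.2** | $O(n^{\omega+\varepsilon})$ | $O(\log^2 n)$ | Blank |
| General | [EP] | $O(n^{2\omega+\varepsilon})$ | $O(\log n)$ | Public |
| | [EP] | $O(n^{2\omega+\varepsilon})$ | $O(\log^2 n)$ | Blank |
| | **Theorem 3.3** | $O(n^{2\omega+\varepsilon})$ | $O(\log n)$ | Blank |

### 3.1 Deterministic parsing by prefix-free nonterminals

**Theorem 3.1** (Deterministic languages). *Every DCFL $\mathcal L$ is decided by an AHAT with $O(n^2)$ blanks and $O(\log^2 n)$ loops. When it accepts, the model retains a replayable certificate of the accepting computation of a fixed DPDA for $\mathcal L$. The certificate also gives a derivation in a fixed CFG for $\mathcal L$.*

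**One token per item.** A DPDA yields an unambiguous grammar in which every nonterminal generates a prefix-free language. The nonterminal and start of a realizable item then determine its end. Joins can be found by a few lookups, and the chart is updated in place (Section B.5).

### 3.2 Unambiguous parsing by counting joins

**Theorem 3.2** (Unambiguous grammars). *Let $G$ be reduced, unambiguous, and in strict CNF, and let $\varepsilon>0$. An AHAT with $O(n^{\omega+\varepsilon})$ blanks and $O(\log^2 n)$ loops computes the exact chart and a replayable certificate for every realizable item.*

**Counts and splits.** Without prefix-freeness, one matrix product counts joins and a weighted product locates a unique split. Both are computed directly in integer registers (Section B.6).

### 3.3 General parsing by repeated squaring

**Theorem 3.3** (General grammars). *Let $G$ be in strict CNF, and let $\varepsilon>0$. An AHAT with $O(n^{2\omega+\varepsilon})$ blanks and $O(\log n)$ loops computes the exact chart and a replayable certificate for every realizable item.*

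**One matrix of implications.** We record which items are known to follow from which others. Squaring this matrix performs pointer jumping in all parse trees at once (Section B.7).

## 4 RELATED WORK

**Transformers and integer computation.** Compiling programs into transformers follows Weiss et al. (2021) and Giannou et al. (2023). Our instruction set is close to the scan model of Blelloch (1989) and to S-RASP (Strobl et al., 2024), whose simulation also uses quadratic lookup scores. Li et al. (2026) and Brösamle (2026) simulate sequential word machines by chain of thought.

Multiplication by Taylor expansion and division by normalization appear in Akyürek et al. (2023). Our position keys are the layer-norm hash of Merrill & Sabharwal (2024), which Merrill & Sabharwal (2025b) use to divide small integers. Erasure by recomputation is due to Bennett (1973). We combine these ideas with an error reset that works for all polynomially bounded integers and any number of loops.

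**Parallel parsing and tree contraction.** The underlying algorithms are classical. The dependency graph, its unique-path property, and the quadratic processor bound for DCFLs come from Chytil et al. (1991). Jerad et al. (2026) and [EP] brought this approach to transformers. Prefix-free nonterminals are familiar from strict deterministic grammars (Harrison & Havel, 1973).

Our pointer game is a form of Rytter's pebble game (Gibbons & Rytter, 1988) and of tree contraction (Miller & Reif, 1985). Our general parser is a variant of those of Brent & Goldschlager (1983) and Rytter (1985). From [EP] we take the split-weighted product and the comparison of a minimum with a maximum to test uniqueness.

**Matrix products and causal layouts.** Parekh et al. (2018) run fast matrix multiplication in constant depth by grouping recursion levels, as does [EP]. Copying a computation into successive banks to make it causal is due to Merrill & Sabharwal (2025a). We prove the versions we need.

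## 5 CONCLUSION

Once blank tokens can do integer arithmetic in constant depth, the three parsing bounds reduce to short parallel programs, and supplied tables become unnecessary. Like those of [EP], the constructions rely on hard attention and a large constant in the logarithmic precision. They bound storage and depth and give no running-time improvement over sequential parsing.

## REFERENCES

[EP] Anonymous. Exact parsing with looped transformers: Storage, depth, and scheduling. Submission to ICLR 2027.

E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. *ICLR*, 2023.

C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6), 1973.

G. E. Blelloch. Scans as primitive parallel operations. *IEEE Transactions on Computers*, 38(11), 1989.

R. P. Brent and L. M. Goldschlager. *A parallel algorithm for context-free parsing*. Australian National University, 1983.

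M. Brösamle. Latest exact match attention. arXiv:2609.25802, 2026.

M. Chytil, M. Crochemore, B. Monien, and W. Rytter. On the parallel recognition of unambiguous context-free languages. *Theoretical Computer Science*, 81(2), 1991.

M. Dehghani, S. Gouws, O. Vinyals, J. Uszkoreit, and Ł. Kaiser. Universal transformers. arXiv:1807.03819, 2018.

A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos. Looped transformers as programmable computers. arXiv:2301.13196, 2023.

A. Gibbons and W. Rytter. *Efficient Parallel Algorithms*. Cambridge University Press, 1988.

M. A. Harrison and I. M. Havel. Strict deterministic grammars. *Journal of Computer and System Sciences*, 7(3), 1973.

W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65(4), 2002.

J. E. Hopcroft, R. Motwani, and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*, 3rd edition. Addison-Wesley, 2006.

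S. Jerad, A. Svete, S. Hao, R. Cotterell, and W. Merrill. Context-free recognition with transformers. arXiv:2601.01754, 2026.

Y. Li, A. Svete, A. Sabharwal, and W. Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. *ICLR*, 2024.

W. Merrill and A. Sabharwal. Exact expressive power of transformers with padding. *NeurIPS*, 2025a.

W. Merrill and A. Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. *NeurIPS*, 2025b.

G. L. Miller and J. H. Reif. Parallel tree contraction and its application. *FOCS*, 1985.

O. Parekh, C. A. Phillips, C. D. James, and J. B. Aimone. Constant-depth and subcubic-size threshold circuits for matrix multiplication. *SPAA*, 2018.

W. Rytter. On the recognition of context-free languages. In *Computation Theory*, LNCS 208, 1985.

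V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

L. Strobl, D. Angluin, D. Chiang, J. Rawski, and A. Sabharwal. Transformers as transducers. arXiv:2404.02040, 2024.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. *ICML*, 2021.

## A DEPENDENCY GRAPHS AND DERIVATION STRUCTURE

A *correction* replaces a chart $X$ by the set of items that have a path, possibly empty, to $X$ in $E_X$.

**Lemma A.1** (Span doubling). *Starting from the lexical items, $t$ corrections give a sound chart containing every realizable item of span at most $2^t$.*

*Proof.* If $X$ is sound, an edge of $E_X$ with a realizable target has a realizable source. Corrections therefore preserve soundness.

The second claim holds for $t=0$. For the inductive step, take a parse tree of an item of span at most $2^{t+1}$. Descend to a leaf, always choosing a child of greatest span. Every sibling along this branch has span at most $2^t$, so it is already in the chart. The branch is thus a dependency path to a lexical item. ∎

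**Lemma A.2** (Unique paths). *If $G$ is reduced and unambiguous and $X$ is sound, then $E_X$ has at most one path between any two items.*

*Proof.* A path from $A[i,j)$ to $B[k,l)$, together with parse trees for its siblings, forms a tree with root $A$ and yield
$$w_i\cdots w_{k-1}\,B\,w_l\cdots w_{j-1}.$$
Given two such paths, complete both trees with the same parse tree for $B$. One exists because $G$ is reduced, and its yield $z$ need not match the input. The completed trees have the same root and yield, so they are equal.

Distinct nodes of a CNF tree cover distinct intervals of its yield. Both paths therefore end at the same node, the one covering the inserted copy of $z$. The branch to this node determines the rules, sides, and splits of the path. ∎

## B PARSING CONSTRUCTIONS: DETAILS AND PROOFS

### B.1 Proof roadmap and register interface

We first define register programs. Sections B.2–B.4 develop shared tools, and Sections B.5–B.7 give the three parsers. Section B.8 compiles programs into transformers and uses none of the intervening results.

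**Register programs.** Processors $u=0,\dots,M-1$ each have constantly many integer registers, initially zero. A program is a fixed list of instructions, and a *round* is one synchronous pass through that list. Write $x,y,z$ for registers of the executing processor $u$, and $x_v$ for register $x$ of processor $v$. An instruction assigns one of the following to a register:

- **(R1)** a constant, $n$, $u$, $x+y$, $x-y$, $xy$, $\mathbf 1[x>y]$, or $\lfloor x/\max(y,1)\rfloor$;
- **(R2)** a positive code for the symbol $w_x$ if $0\le x<n$, and $0$ otherwise;
- **(R3)** the prefix sum $\sum_{v<u}x_v$;
- **(R4)** the keyed maximum $\max\bigl(\{0\}\cup\{x_v: v<u,\ y_v=z\}\bigr)$.

We require $M$ and the absolute values of all registers to be at most a fixed power of $n+1$.

**Derived operations.** In (R4), we say that $v$ *posts* $x_v$ under the key $y_v$. A processor abstains by posting $0$. Tuples of constant length can be packed into one key. With processor indices as keys, the maximum of $x$ minus the maximum of $-x$ reads a register of any earlier processor. Posting $K-x$ for a large $K$ gives keyed minima.

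Conditionals evaluate both branches and select one by multiplying by a bit. Loops whose lengths depend only on $n$ use counters, of which every processor keeps its own copy. A processor splits its index into array coordinates by division.

**Proposition B.1** (Register simulation). *For every register program there is an AHAT such that, with $M$ blanks and for every $t\ge1$, blank $u$ after $t$ loops stores the registers of processor $u$ after $t$ rounds.*

Here a register $x$ is stored in a coordinate $h_x$ with $|h_x/h_1-x|<1/4$, where $h_1>0$ is a common reference coordinate. The bound $1/4$ can be replaced by any fixed inverse polynomial. A bit is thus read by the linear test $2h_x>h_1$, and normalizing $(h_x,h_1,-h_x,-h_1)$ gives the address format of [EP].

### B.2 Causal layouts

Call a program *unrestricted* if (R4) ranges over all processors instead of only earlier ones.

**Lemma B.2** (Bank copies). *Suppose an unrestricted program runs for $T\le n^{O(1)}$ rounds on $W$ processors, and a single processor can compute $W$ in $O(\log n)$ rounds. Then a register program with $O(WT)$ processors and $O(T+\log n)$ rounds leaves the same results in its last $W$ processors.*

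*Proof.* The run consists of $O(T)$ instructions. Processor $tW+u$, in bank $t$, will hold the registers of $u$ after $t$ of them. Bank $0$ holds zeros.

In the $t$-th round after $W$ is computed, bank $t$ copies bank $t-1$ and executes instruction $t$, using indices modulo $W$. For (R3), it subtracts the prefix sum at $(t-1)W$ from the one at $(t-1)W+u$. For (R4), all processors append their bank numbers to their keys, and bank $t$ asks for bank $t-1$. Every read goes to an earlier processor. ∎

### B.3 Shared pointer contraction

**The pointer game.** Each node $u$ of a rooted tree has a pointer $\pi(u)$. The node is *waiting* if $\pi(u)=u$, and *finished* if $\pi(u)$ is one of two sinks $\top,\bot$. Otherwise $\pi(u)$ is a proper descendant. The sinks point to themselves, and initially every node is waiting or finished. A *move* has two synchronous steps.

1. **Activate.** A waiting node with no unfinished child finishes. A waiting node with exactly one unfinished child points to it. Any waiting node is also allowed to finish early.
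2. **Jump.** Every node replaces $\pi(u)$ by $\pi(\pi(u))$.

**Lemma B.3** (Contraction). *In a tree with $N$ nodes, the root is finished after $1+\lfloor\log_{4/3}N\rfloor$ moves.*

*Proof.* The *successors* of a waiting node are its unfinished children. Any other unfinished node $u$ has the successor $\pi(u)$ if that node is unfinished, and has none otherwise. While the root is unfinished, call a node *live* if it is reachable from the root through successors. Distinct successors lie in disjoint subtrees, so the live nodes form a tree with the original ancestor order.

Consider the effect of one move on this tree.

- A leaf finishes.
- A branching node finishes or keeps waiting, and gains no successors.
- A node $u$ with a single successor $v$ finishes or takes the pointer that $v$ has after activation. That pointer leads to $v$, the successor of $v$, a finished node, or a sink. It leads to $v$ only if $v$ is branching.

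Hence no new node becomes live. Moreover, if $u$ in the last case stays live, then $v$ is branching or ceases to be live.

Suppose that $d$ nodes cease to be live. There were at most $d$ leaves, and so fewer than $d$ branching nodes. The map $u\mapsto v$ is injective, so at most $2d$ nodes with a single successor survive. At most $3d$ nodes survive in total, which is at most three quarters of the live tree. ∎

**Join queries.** The query $J(Y,Z)$ tells every item whether it has zero, one, or several $(Y,Z)$-joins. It also returns the join when there is exactly one.

**Lemma B.4** (Parsing from join queries). *For a reduced unambiguous grammar, one processor per item suffices to compute the exact chart and its certificate using $O(\log^2 n)$ join queries and $O(\log^2 n)$ further rounds. Each query has a designated sound argument. Outside the queries, an item reads only the input and items whose spans are properly contained in its own.*

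*Proof.* (i) *One correction.* Let $X$ be sound. Set $\pi(u)=\top$ for $u\in X$, let all other items wait, and play the game with the out-neighbors in $E_X$ as children. At activation, a waiting item finishes with $\top$ if some child points to $\top$. Otherwise, if it has no unfinished child, it finishes with $\bot$.

Regard $\top$ as reaching $X$, and $\bot$ as not reaching it. An item outside $X$ reaches $X$ exactly when one of its children does. Both steps therefore preserve the invariant
$$u\text{ reaches }X\iff\pi(u)\text{ reaches }X.$$

By Lemma A.2, the items reachable from any given item form a tree with $O(n^2)$ nodes. The updates in this tree depend on no pointer outside it. By Lemma B.3, all items finish within $O(\log n)$ moves. Those pointing to $\top$ form the corrected chart.

(ii) *Implementation.* For any chart $Y$, the edges from $u$ into $Y$ correspond to its $(Y,X)$-joins and its $(X,Y)$-joins. Activation thus takes four queries: two with $Y$ the items pointing to $\top$, and two with $Y$ the unfinished items. A jump is either local or a read from a proper descendant.

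(iii) *Completion.* By Lemma A.1, $\lceil\log_2 n\rceil$ corrections give the exact chart $X$. By unambiguity, each nonlexical member of $X$ has exactly one $(X,X)$-join. The query $J(X,X)$ supplies the certificate. ∎

### B.4 Shared matrix products

**Lemma B.5** (Constant-round products). *Fix $\delta>0$, and let $N\ge2$ be given by an integer polynomial in $n$. After $O(\log N)$ rounds of preparation, an unrestricted program with $O(N^{\omega+\delta})$ processors can multiply any two $N\times N$ matrices with polynomially bounded integer entries in $O(1)$ rounds. A single processor can compute the processor count in $O(\log N)$ rounds.*

*Proof.* (i) *A large identity.* Choose a rational multiplication identity of side $m$ and rank $r$, and an integer $d\ge1$, such that $(1+1/d)\log_m r\le\omega+\delta$. Clearing denominators gives integer coefficients and an integer $D\ge1$ with
$$D\,(AB)_{ij}=\sum_{a<r}\gamma_{aij}\Bigl(\sum_{k,l}\alpha_{akl}A_{kl}\Bigr)\Bigl(\sum_{k,l}\beta_{akl}B_{kl}\Bigr).$$
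This is an identity of coefficient tensors, so it also holds when the entries are blocks.

Its $g$-th tensor power has the same form, with side $s=m^g$, rank $R=r^g\ge s^2$, and factor $D^g$. Each new coefficient is a product of $g$ old ones, selected by the base-$r$ digits of $a$ and the base-$m$ digits of the two matrix indices.

Take the least $g$ with $s^d\ge N$. The preparation finds $g,s,R,D^g$ by repeated multiplication. It then tabulates the coefficients on $Rs^2$ processors, handling one digit per round.

(ii) *Constant-depth recursion.* Pad the matrices to side $s^d$ and apply the large identity recursively. Level $l\le d$ has $R^l$ products of side $s^{d-l}$, so each of its operand and result arrays has at most $R^d$ entries.

On the way down, each entry is a sum of $s^2\le R$ terms. At the bottom, each result is a product of two integers. On the way up, each entry is a sum of $R$ terms, divided exactly by $D^g$. Every term is a tabulated coefficient times an entry of the preceding array.

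Give each sum $R$ consecutive processors, one per term. A processor finds the addresses of its two factors by constantly many arithmetic operations on its index. A difference of prefix sums then gives the total.

There are $O(d)$ stages, and the coefficients have magnitude $2^{O(g)}$, so all values are polynomially bounded. Since $s<mN^{1/d}$, the processor count is $O(R^{d+1})=O(N^{\omega+\delta})$. ∎

### B.5 Deterministic parsing by prefix-free nonterminals

We use two textbook facts (Hopcroft et al., 2006, Chapter 6). First, if $\mathcal L$ is a DCFL and $\#$ is a new symbol, then some DPDA accepts $\mathcal L\#$ by empty stack.

The second fact concerns the triple grammar $G_0$ of this automaton. Suppose a move in state $q$ reads $a$ (a symbol or nothing), replaces the top symbol $Z$ by $Y_1\cdots Y_r$, and enters $q_0$. For all states $q_1,\dots,q_r$, it gives the rule
$$[q,Z,q_r]\to a\,[q_0,Y_1,q_1]\cdots[q_{r-1},Y_r,q_r].$$
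The start rules are $S\to[q_{\rm in},Z_{\rm in},q']$ for all $q'$. Read in preorder, the parse trees of $[q,Z,q']$ with yield $x$ correspond bijectively to the computations that start in $q$ with stack $Z$, read $x$, and end in $q'$ with empty stack.

*Proof of Theorem 3.1.* (i) *A prefix-free grammar.* Take two computations that start from the same state and stack, read $x$ and $xy$, and end with empty stack. Both are initial parts of the unique run on $xy$. A run cannot continue once its stack is empty, so they coincide. Thus $G_0$ is unambiguous, and every nonterminal generates a *prefix-free* language: no member is a proper prefix of another.

Convert $G_0$ to a reduced strict-CNF grammar $G$ as follows. Remove useless symbols. A nonterminal that derives the empty word derives nothing else, so erase these nonterminals. Then introduce nonterminals for single letters, split long right sides using fresh nonterminals, contract chains of unit rules, and remove useless symbols again.

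Surviving nonterminals keep their languages. New ones generate concatenations of prefix-free languages, which are prefix-free. A fixed table of annotations on the rules undoes the conversion, mapping trees of $G$ injectively to trees of $G_0$ with the same yield. Hence $G$ is unambiguous.

A tree of $G$ for $w\#$ therefore gives a tree of $G_0$, and with it the accepting computation. Erasing $\#$ from $G_0$ turns that tree into a derivation of $w$ in a fixed CFG for $\mathcal L$. It remains to run Lemma B.4 for $G$ on $w\#$.

(ii) *Layout.* Assign one processor to each triple $(A,i,j)$ with $0\le i,j\le n+1$, leaving those with $i\ge j$ idle. Order them by decreasing $i$, then increasing $j$, then $A$. If the span of one item is properly contained in that of another, it comes earlier. All reads outside the join queries are thus causal. One last processor copies the chart bit of $S[0,n+1)$.

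(iii) *Join queries.* By prefix-freeness, a sound chart has at most one item with a given nonterminal and start. We answer $J(Y,Z)$ separately for each rule $A\to BC$ and combine the answers.

If $Y$ is sound, each $B[i,k)\in Y$ posts $k$ under the key $i$, and $A[i,j)$ asks for this key. If the answer satisfies $i<k<j$, it reads whether $C[k,j)\in Z$. No other split is possible.

If $Z$ is sound, each $C[k,j)\in Z$ posts $j$ under the key $k$. Each $B[i,k)\in Y$ retrieves this unique $j$, if it exists. The lookup is causal because all items starting at $k$ precede those starting at $i$. The item $B[i,k)$ then posts $k$ under the key $(i,j)$. The later item $A[i,j)$ takes the maximum and minimum under that key. These are absent, equal, or different according as there are zero, one, or several joins.

Each query takes $O(1)$ rounds and no new processors. Lemma B.4 gives a register program with $O(n^2)$ processors and $O(\log^2 n)$ rounds, and Proposition B.1 compiles it. ∎

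### B.6 Unambiguous parsing by counting joins

*Proof of Theorem 3.2.* Let $Y_B$ be the $(n+1)\times(n+1)$ matrix whose $(i,k)$ entry is $1$ if $B[i,k)\in Y$ and $0$ otherwise. For each rule $A\to BC$, compute the matrix products
$$c_{ij}=\sum_k Y_B[i,k]\,Z_C[k,j],\qquad c'_{ij}=\sum_k\bigl(k\,Y_B[i,k]\bigr)\,Z_C[k,j].$$
Summing $c_{ij}$ over the rules for $A$ counts the $(Y,Z)$-joins of $A[i,j)$. If the total is one, the rule with $c_{ij}=1$ and the split $c'_{ij}$ form that join.

Lemmas B.4 and B.5 give an unrestricted program with $O(n^{\omega+\varepsilon/2})$ processors and $O(\log^2 n)$ rounds. Lemma B.2 makes it causal with $O(n^{\omega+\varepsilon/2}\log^2 n)=O(n^{\omega+\varepsilon})$ processors. Apply Proposition B.1. ∎

### B.7 General parsing by repeated squaring

*Proof of Theorem 3.3.* (i) *Algorithm and soundness.* Let $Q$ be a Boolean matrix indexed by the items and $\top$. Initially its ones are the diagonal and the entries $Q[u,\top]$ for lexical $u$. Viewing $E_X$ as a Boolean adjacency matrix, repeat
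$$Q\leftarrow(Q\vee E_X)^4,\qquad\text{where }X=\{\text{items }u: Q[u,\top]=1\}.\tag{1}$$
Count $\top$ as realizable. By induction, whenever $Q[u,v]=1$ and $v$ is realizable, so is $u$. Thus $X$ stays sound.

(ii) *Convergence.* Fix a parse tree of any realizable item, and identify its nodes with their items. Play the pointer game on it with only the sink $\top$ and no early finishing. Initially the leaves are finished and the other nodes wait.

We claim that after $t$ moves and $t$ applications of (1), every node satisfies $Q[u,\pi(u)]=1$. This holds for $t=0$. If it holds before a move, then all finished nodes lie in $X$. A node that activates toward one child has its other child in $X$, so its new pointer is an edge of $E_X$. A node that finishes at activation has an edge of $E_X$ to a child $v$ with $Q[v,\top]=1$.

Since $Q$ contains the identity, $(Q\vee E_X)^2$ contains all pointers after activation. Its square contains all pointers after the jump, which proves the claim. Parse trees have fewer than $2n$ nodes, so by Lemma B.3 the chart is exact after $O(\log n)$ iterations.

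(iii) *Resources and certificates.* Index items by all triples $(A,i,j)$, with zero rows and columns for $i\ge j$. The matrix side is $O(n^2)$. A parent and one child determine the sibling's span, so each entry of $E_X$ needs constantly many reads. Each Boolean squaring is an integer product followed by a positivity test.

Once $X$ is exact, assign a processor to each of the $O(n^3)$ joins. Each $(X,X)$-join posts a positive code for its rule and split, with its parent as the key. Each parent keeps the maximum, which gives the certificate.

By Lemma B.5 with $\delta=\varepsilon/4$, this unrestricted program uses $O(n^{2\omega+\varepsilon/2})$ processors and $O(\log n)$ rounds, including preparation. Lemma B.2 and Proposition B.1 give the stated bounds. ∎

### B.8 Shared initialization and normalized execution

*Proof of Proposition B.1.* Put $b=n+1\ge2$, so that processor $u$ sits at position $b+u$. We will store a number $x$ as approximately $\sigma x$. The scale $\sigma$ is an inverse polynomial whose exponent is chosen last, and the precision will satisfy $\tau\le\sigma^3$.

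We write $\mathrm{poly}$ for a quantity of absolute value at most $b^c$, where $c$ depends only on the program. In particular, $c$ does not depend on $\sigma$, $\tau$, or the number of loops. Fix a power $K=b^a$ exceeding the absolute values of all registers.

**(i) Arithmetic from normalization.** Let $\alpha,\beta$ be linear forms in the residual vector. Normalizing $(\alpha,\beta,\alpha,\beta,-\alpha,-\beta,-\alpha,-\beta)$ and doubling gives the unit vector in the direction $(\alpha,\beta)$. Denote its first coordinate by
$$\nu(\alpha,\beta)=\alpha/\sqrt{\alpha^2+\beta^2}.$$
From $(1+t^2)^{-1/2}=1-t^2/2+O(t^4)$ we obtain
$$\nu(\alpha,\beta)=\alpha/\beta+O(|\alpha/\beta|^3)\qquad(\beta>0),\tag{2}$$
$$\nu(1,\alpha-\beta)-\nu(1,\alpha+\beta)=2\alpha\beta+O(\alpha^4+\beta^4).\tag{3}$$

Embed each token by a one-hot code that is never changed, with all other coordinates zero. The constant $1$ and the indicator $e$ of any set of tokens are then linear forms. They are also available exactly after normalization, since $\nu(1,0)=1$ and $\nu(2e-1,0)=2e-1$. Let $e_0$ indicate BoS, and let $e_1$ indicate all nonblank tokens, including BoS.

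**(ii) Temporaries and the scale.** A *temporary* is a zero coordinate into which one sublayer writes. We erase it by repeating that sublayer with its output negated, while the coordinates it reads are still unchanged. We give the last linear map of each sublayer entries in $\{0,\pm1\}$, so this cancellation is exact despite rounding. Temporaries are erased in reverse order of creation.

The block starts by creating the following temporaries and ends by erasing them.

- A head with zero query and value $e_0$ writes $\mu$. Up to rounding, $\mu=1/v$ at position $v\ge1$. At BoS, $\mu=0$.
- A head with query $1$, key $e_1$, and value $e_0$ writes $\sigma_0$. At every blank this is the rounded value of $1/b$.
- Pointwise sublayers write $\sigma_{i+1}=1-\nu(1,\sigma_i)$ for $i<\ell$, where $\ell\ge1$ is a constant.

Let $\sigma$ be the computed value of $\sigma_\ell$. It is identical at all blanks and in all loops. Since $t^2/4\le1-\nu(1,t)\le t^2/2$ on $[0,1]$, taking $p$ to be a large enough multiple of $\log b$, depending on $\ell$, ensures
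$$(16b)^{-2^\ell}\le\sigma\le b^{-2^\ell},\qquad\tau\le\sigma^3.\tag{4}$$

**(iii) Local operations.** A coordinate *holds $x$ with error $\eta$* if its value is within $\sigma\eta$ of $\sigma x$. Thus $\sigma$ holds $1$. Registers and intermediate results, all polynomially bounded, occupy coordinates called *cells*. Write $h_x$ for the cell holding $x$.

Every operation computes its result in a temporary $t$, copies it to a cell $h$ that is not an operand, and erases its temporaries. The copy adds to $h$ the quantity
$$\mathrm{ReLU}(\Delta-3e_1)-\mathrm{ReLU}(-\Delta-3e_1),\qquad\Delta=\nu(t,1)-\nu(h,1).$$
At nonblanks this is exactly zero, so their cells remain zero. At blanks it equals $\Delta$, and by (2) the new value of $h$ is $t+\sigma^3\,\mathrm{poly}$. This bound does not depend on the error in the old value.

For fixed linear combinations and for ReLU, read the operands through $\nu(\cdot,1)$. To compute $xy/z$, where $z$ is bounded below by a positive inverse polynomial, write
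$$t'=\nu(1,h_x-h_y)-\nu(1,h_x+h_y),\qquad t=\nu(t',2h_z).$$
By (2)–(4), $t=h_xh_y/h_z+\sigma^2\,\mathrm{poly}$. All these operations therefore have the following property.

> **(∗)** If the operands have error at most $\eta$, and $\eta+\sigma$ is below an inverse polynomial depending only on the program, then the result has error $(\eta+\sigma)\,\mathrm{poly}$.

We can also *load* an unscaled temporary $\alpha\in[0,O(1)]$ into a cell, with error $\sigma\,\mathrm{poly}$. Indeed, $\nu(\sigma,1+\alpha)$ holds $1/(1+\alpha)$, which we invert and decrease by $1$. Loading and inverting $\sigma_0$ and $\mu$ gives $b$ and $b+u$, and hence $n$, $u$, and $K$. For integers,
$$\mathbf 1[x>y]=\mathrm{ReLU}(x-y)-\mathrm{ReLU}(x-y-1),\qquad\max(y,1)=1+\mathrm{ReLU}(y-1).$$
This covers (R1) except for the floor.

**(iv) Sums and maxima.** A head with zero query and value $\nu(h_x,1)$ returns a temporary holding $\sum_{v<u}x_v/(b+u)$. Multiplication by $b+u$ gives (R3).

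For (R4), give processor $v$ the value $x_v$ and the integer score
$$x_v-K(y_v-z)^2=\bigl\langle(1,\ z,\ z^2),\ (x_v-Ky_v^2,\ 2Ky_v,\ -K)\bigr\rangle.$$
Compute the six entries in cells, and read them and the value through $\nu(\cdot,1)$. Nonblanks have score and value $0$. A processor with $y_v\ne z$ has a negative score, and one with $y_v=z$ has a score equal to its value. Every maximizer therefore carries the required maximum.

The computed scores are $\sigma^2$ times these integers, up to an error of $\sigma^2(\eta+\sigma)\,\mathrm{poly}$. When this error is below $\sigma^2/2$, the head selects a nonempty set of true maximizers. It does not matter which ties survive rounding. Hence (R3) and (R4) satisfy (∗).

**(v) Rounding by attention.** Let $\phi(y)=(y,1)/\sqrt{y^2+1}$. At every position $v\ge0$, normalizing $(1-e_0,\ \mu+e_0)$ gives the key $\phi(v)$, up to $O(\tau)$.

Let $y\in[0,b)$ be a rational number with polynomially bounded denominator, held with error $\eta$. Normalizing $(h_y,\sigma)$ gives the query $\phi(y)$, up to $O(\eta+\tau)$. The exact score is
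$$\cos(\arctan y-\arctan v)=\frac{yv+1}{\sqrt{(y^2+1)(v^2+1)}}\in(0,1].$$
Its square is rational with polynomially bounded denominator. Unequal scores thus differ by at least an inverse polynomial.

Position $j=\lfloor y\rfloor\le n$ is visible from every blank, so only $j$ and $j+1$ can maximize the score. They cannot tie, because a tie would make
$$(j^2+1)\bigl((j+1)^2+1\bigr)=(j^2+j+1)^2+1$$
a perfect square. Once $\eta+\sigma$ is below a suitable inverse polynomial, the head therefore selects a single position $v\in\{j,j+1\}$. If $y$ is an integer, then $v=y$.

Let the head return $\phi(v)$. Load its two coordinates, divide the first by the second, and call the result $\mathrm{near}(y)$. This cell holds the integer $v$ with error $\sigma\,\mathrm{poly}$, **independently of $\eta$**.

The same head can return the code of token $v$, taken to be $0$ at BoS. With $y=(x+1)\,\mathbf 1[0\le x<n]$, loading this code gives (R2).

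**(vi) Integer division.** For polynomially bounded integers with $y\ge1$ and $0\le x<by$, we have
$$\lfloor x/y\rfloor=\mathrm{near}\bigl(q-\mathbf 1[qy>x]\bigr),\qquad q=\mathrm{near}(x/y).\tag{5}$$

Now let $|x|<K$ and $1\le y\le K$. Then $0\le x+Ky<b^{a+1}y$. Long division of $x+Ky$ by $b^ay,\dots,by,y$ uses (5) exactly $a+1$ times. It produces base-$b$ digits $d_a,\dots,d_0$ with
$$\lfloor x/y\rfloor=\sum_{i=0}^{a}d_ib^i-b^a.$$
We evaluate the right side from a freshly loaded $b$ and the digits, which are outputs of $\mathrm{near}$. Provided the heads select correctly, the stored result has error at most $b^{c_0}\sigma$. The constant $c_0$ depends only on the program, and not on the errors in $x$ and $y$.

**(vii) Error induction.** The block executes the instructions of one round in order. It computes each result in a scratch cell and divides it by $1$, using (vi), before storing it in its register.

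Suppose all registers have error at most $b^{c_0}\sigma$ before an instruction, as they do initially. The instruction and the final division consist of a fixed number of operations. By (∗), all intermediate errors are $\sigma\,\mathrm{poly}$, with an exponent independent of $\ell$.

By (4), we can fix $\ell$ so that these errors lie below all the finitely many thresholds required in (iii)–(v). Then fix $p=O(\log b)$ as in (ii). Every head now selects correctly, and by (vi) the new register again has error at most $b^{c_0}\sigma$. The induction continues for any number of loops. A register set to $1$ supplies the reference coordinate $h_1$, and increasing $\ell$ gives any fixed inverse-polynomial accuracy.

Finally, the only projections above that could vanish are $(t',2h_z)$ and $(h_y,\sigma)$, and they can vanish only at nonblanks. Append $e_1$ as a third coordinate to each before forming its mean-zero copy in (i). This changes nothing at blanks and makes every normalization well defined. All cells are small, and each temporary is the bounded output of one sublayer, so all activations are bounded by a constant. The block has constantly many coordinates and sublayers, and its rational weights depend only on the program. ∎
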